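# Command Governors with Arbitrary Solvers and a Sharp Settling-Time Bound for Returnable Safe Sets

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Reference Governors (RGs) [1] enforce state and control constraints on an existing closed-loop system by altering the set-point that it is asked to follow. The Command Governor (CG) [2] applies, at each time instant, the command closest to the desired one among those that form a safe pair with the current state. In the classical theory, the safe pairs form an invariant subset of the maximal output admissible set (MOAS) [3], and the optimization problem is solved exactly.

Garone and Kolmanovsky [4] removed both requirements by adding a test that accepts or rejects the output of the solver. They proved constraint satisfaction and finite-time convergence for constant references. Their theorem requires the solver to satisfy a progress condition, and it gives no bound on the settling time.

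Several other results are close to ours.

- Gilbert and Kolmanovsky [5, 6] treated scalar governors with non-invariant safe sets. The idea of replacing invariance by returnability, which we use below, is theirs.
- The incremental RG [7] tests one increment of the command per time step. Castroviejo-Fernandez, Leung and Kolmanovsky [8] shrink the increment after repeated failures and prove finite-time convergence. For a fixed tuning, the time estimate that can be read from their proof is quadratic in the size of the set-point change.
- For linear systems, a CG whose solver may be interrupted is developed in [9], unions of polytopes are handled in [10], and regret bounds under time-varying objectives are derived in [11].

To our knowledge, none of these works determines the best achievable settling time.

In this Note we introduce a *paced* CG, which supplements an arbitrary solver with one extra feasibility test per time step. Suppose that, while the command is held, every admissible move of length at most $\delta$ becomes feasible at least once in every $\tau$ steps. The paced CG has two parameters, $a>0$ and an integer $W$, and does not know $\delta$. If $W\ge\tau$, it reaches an admissible set-point at distance $D$ within

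$$\frac{\tau}{\delta}(D+a)+W\ln\Big(1+\frac Da\Big)+\frac52W$$

steps, whatever the solver returns. It also catches admissible targets that move at any speed bounded below $\delta/\tau$. Convexity is not needed, provided that distances are measured along shortest admissible paths.

The bound is sharp in the worst case. The term $\tau D/\delta$ and the speed threshold cannot be improved even with exact optimization. For $W=\tau$, no deterministic governor limited to one feasibility test per step can lower the bound by more than $3\tau$ for all $\delta$. In contrast, on a family of linear systems with fixed $\delta$ and $\tau$, both the conventional CG and the CG of [4] need more than $D(D-2)/8$ steps, even with an exact solver.

Section II sets up the problem. Section III recalls the theorem of [4] and introduces our assumptions. The paced CG and the main theorem are in Section IV, the lower bounds in Section V, and the comparison with the existing CGs in Section VI. Section VII concludes.

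## II. Preliminaries

Consider a closed-loop system

$$x(t+1)=f(x(t),v(t)),\qquad t\in\mathbb Z_{\ge0},\tag{1}$$

with state $x(t)\in\mathbb R^n$ and applied command $v(t)\in\mathbb R^m$, subject to

$$(x(t),v(t))\in\mathcal C .\tag{2}$$

Let $x(j;x,v)$ be the state reached from $x$ after $j$ steps with the command held at $v$. The MOAS is

$$O_\infty=\{(x,v):\ (x(j;x,v),v)\in\mathcal C\ \text{ for all } j\ge0\}.$$

A set $P$ of pairs is *invariant* if $(f(x,v),v)\in P$ whenever $(x,v)\in P$. The MOAS is invariant and contained in $\mathcal C$.

Fix a safe set $P\subseteq O_\infty$ and a norm $\|v\|_Q=(v^{\rm T}Qv)^{1/2}$ with $Q\succ0$. Given the desired reference $r(t)$, the conventional CG applies the solution of

$$\min_v\ \|r(t)-v\|_Q^2\quad\text{subject to}\quad (x(t),v)\in P.\tag{3}$$

The *modified CG* of [4] takes an approximate solution $v'$ of (3). It applies $v'$ if $(x(t),v')\in P$ and

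$$\|v'-r(t)\|_Q^2+\|v'-v(t-1)\|_Q^2\le\|v(t-1)-r(t)\|_Q^2,\tag{4}$$

and it keeps $v(t-1)$ otherwise.

We seek a governor that also works with a non-invariant $P$ and that, in addition:

1. Converges with no condition on the solver and no knowledge of the feasibility margin;
2. Has an explicit settling-time bound that is essentially the best possible.

## III. CG Convergence

The assumptions used in [4] are the following.

- **A1** The set $P$ is invariant.
- **A2** Every constant command $v$ has exactly one equilibrium $x_v$, and $\|x_v-x_{v'}\|\le L\|v-v'\|_Q$ for some $L>0$. The set $R_P=\{v:(x_v,v)\in P\}$ and all sections $\{v:(x,v)\in P\}$ are closed and convex.
- **A3** For some $\varepsilon>0$, $(x,v)\in P$ whenever $v\in R_P$ and $\|x-x_v\|<\varepsilon$.
- **A4** $P\subseteq O_\infty$.
- **A5** Along solutions of (1), $v(t)-v(t-1)\to0$ implies $x(t)-x_{v(t)}\to0$.

Let $r^*(t)$ be the point of $R_P$ nearest to $r(t)$. The main result of [4] dispenses with A1.

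**Theorem 1** ([4, Theorem 2]). *Let A2–A5 hold, let $(x(0),v(0))\in P$, and let $v(t)$ be generated by the modified CG. Suppose there are $\varepsilon',\delta'>0$ such that, whenever $\|x(t)-x_{v(t-1)}\|<\varepsilon'$, the solver returns a feasible $v'$ that passes (4) and satisfies*

$$\|v'-r^*(t)\|_Q^2\le\max\{0,\ \|v(t-1)-r^*(t)\|_Q^2-(\delta')^2\}.\tag{5}$$

*Then (2) holds for all $t\ge0$. If $r(t)$ is eventually constant, then $v(t)=r^*(t)$ for all large $t$.*

To obtain progress from a general solver, Algorithm 1 of [4] computes $r^*(t)$. When the state is near equilibrium and the accepted step is too short, it moves toward $r^*(t)$ by a length known in advance to be feasible. This requires the map $x_v$ and the margins.

Test (4) makes the increments of $v(t)$ square summable, after which A5 and (5) give convergence. However, at distance $D$ from the reference, (4) admits a step of unit length that gains only about $1/(2D)$. Such a step can use up the available margin and prevent a useful move at the next instant. Section VI shows that even the exact minimizer of (3) can do this persistently. We will therefore compare the progress of a step with the *time* spent obtaining it.

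Our quantitative results use the following two assumptions in place of A2–A5.

- **B1** $P\subseteq O_\infty\cap(\mathbb R^n\times R)$, where $R\subseteq\mathbb R^m$ is closed and any two of its points are joined in $R$ by a path of finite length.

By the Arzelà–Ascoli theorem, shortest paths in $R$ exist. Let $d(v,v')$ denote their length in the norm $\|\cdot\|_Q$. Then $d$ is a metric and $d(v,v')\ge\|v-v'\|_Q$. For convex $R$, equality holds and shortest paths are segments.

- **B2** (returnability) There are $\delta>0$ and an integer $\tau\ge1$ with the following property. For each $(x,v)\in P$, any $\tau$ consecutive positive integers contain a $j$ such that
$$(x(j;x,v),v')\in P\quad\text{for all } v'\in R \text{ with } d(v,v')\le\delta .$$

Assumption B2 is a quantitative version of the strong returnability of [6]. It does not require equilibria, continuity or stability.

**Remark 1:** Under A2–A4, take $R=R_P$ and replace $P$ by $P\cap(\mathbb R^n\times R_P)$. This preserves A2–A4 and gives B1.

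Suppose also that, for each $(x,v)\in P$, $\|x(j;x,v)-x_v\|<\varepsilon/2$ for some $1\le j\le\tau$. By A2 and A3, every $v'\in R$ within $\varepsilon/(2L)$ of $v$ is feasible at that instant. In particular, the held pair is back in $P$, so the argument repeats. Hence B2 holds with $\delta=\varepsilon/(2L)$.

Such a $\tau$ exists if $f$ is continuous, $P$ is compact and each held response from $P$ converges to its equilibrium. Indeed, the open sets $\{(x,v):\|x(j;x,v)-x_v\|<\varepsilon/2\}$, $j\ge1$, then cover $P$. In this case only the constant-command case of A5 is needed.

## IV. Paced Command Governor

The governor steers the command toward a *target* $z(t)\in R$, normally $z(t)=r^*(t)$. The solver will usually work on (3) with $z(t)$ in place of $r(t)$, but it may return any vector, or nothing.

The parameters are a length $a>0$ and an integer $W\ge1$. The memory consists of three scalars $(p,\theta,w)$. A *reset at time $t_0$* sets them to $(a,0,0)$ after $v(t_0)$ has been chosen. A reset occurs at $t_0=0$ and whenever $v(t_0)=z(t_0)$. The user may also request *external* resets, for instance just before a new set-point is processed.

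**Paced CG.** At each time $t\ge1$:

1. Increase $w$ by one. Set $s=W/2$ if $\theta=0$, and $s=\theta+W$ otherwise. Set $y=w/s$.
2. Let the *trial command* $\tilde v$ be the point at distance $\min\{yp,\ d(v(t-1),z(t))\}$ from $v(t-1)$ on a shortest path to $z(t)$.
3. Let $v'$ be the output of the solver if it satisfies $(x(t),v')\in P$ and
$$d(v',z(t))^2+d(v',v(t-1))^2\le d(v(t-1),z(t))^2.\tag{6}$$
Otherwise let $v'=v(t-1)$.
4. Use the first case that applies:
   - If $d(v',z(t))\le d(\tilde v,z(t))$, set $v(t)=v'$ (*success*).
   - If $(x(t),\tilde v)\in P$, set $v(t)=\tilde v$ (*success*).
   - If $w=W$, set $v(t)=v'$ (*timeout*).
   - Otherwise set $v(t)=v(t-1)$.
5. After a success, replace $(p,\theta,w)$ by $((1+y)p,(1+y)\theta,0)$. After a timeout, replace it by $(p,s,0)$. Finally, reset if $v(t)=z(t)$.

The ratio $p/\theta$ is an upper estimate of the unknown speed $\delta/\tau$. The governor asks for the speed $p/s$, which is the value this estimate would take after a timeout. If $W\ge\tau$, a timeout shows that the requested speed exceeded $\delta/\tau$, so the lowered estimate is still valid.

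The geometric growth before the first timeout is the slow start of congestion control [12]. Searching for a *fixed* threshold with yes/no answers is studied in [13, 14]. Our setting differs because a step longer than $\delta$ may be feasible at one instant and infeasible at the next.

For a reset time $t_0$ and $t>t_0$, define

$$D=d(v(t_0),z(t_0+1)),\qquad \Lambda(t)=D+\sum_{j=t_0+2}^{t}d(z(j),z(j-1)),$$

and let $G(t)=\Lambda(t)-d(v(t),z(t))$. For a constant target, $G(t)$ is the distance gained since $t_0$. Define also

$$\Phi(g)=\frac{\tau}{\delta}(g+a)+W\ln\Big(1+\frac ga\Big)+\frac52W.\tag{7}$$

**Theorem 2.** *Let B1 hold, let $(x(0),v(0))\in P$, and let $z(t)\in R$ for all $t$. Let $v(t)$ be generated by the paced CG with an arbitrary solver. Then:*

1. *The constraint (2) holds for all $t\ge0$.*

2. *Let B2 hold and $W\ge\tau$. If there is a reset at $t_0$ and none at $t_0+1,\dots,t$, then*
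$$t-t_0+1\le\Phi(G(t)).\tag{8}$$
*In particular, if the target is constant after $t_0$ and no external reset follows, the command reaches the target within $\Phi(D)$ steps and stays there.*

3. *Let B2 hold and $W\ge\tau$, and let $t_0$ be a reset time followed by no external reset. Suppose that $d(z(t),z(t-1))\le\rho<\delta/\tau$ for $t\ge t_0+2$. Let $N(D)$ be the largest positive integer $N$ with $N\le\Phi(D+\rho N)$. Then $v(t)=z(t)$ occurs within $N(D)$ steps, and, with the other constants fixed,*
$$N(D)\le\frac{D}{\delta/\tau-\rho}+O(\ln D)\quad\text{as } D\to\infty .$$
*From then on, $v(t)=z(t)$ at least once in every $N(0)$ steps, and $d(v(t),z(t))\le\rho N(0)$.*

4. *Let the target be eventually constant and the external resets finite in number. Then $v(t)=z(t)$ for all large $t$ in each of two cases:*
   - *(i) B2 holds and $W\ge\tau$;*
   - *(ii) $W$ is arbitrary, $R=R_P$, and A3, A5 and the first sentence of A2 hold.*

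*Proof.*

1) The command changes only to values with $(x(t),v(t))\in P$. Since $P\subseteq O_\infty$ and $O_\infty$ is invariant, $(x(t),v(t))\in O_\infty\subseteq\mathcal C$ for all $t$. For the same reason, $v(t)\in R$.

2) Let $p$ and $\theta$ denote the values stored after step $t$. We prove three inequalities:

$$a\le p\le a+G(t),\tag{9}$$

$$t-t_0+1\le\theta+W\ln(p/a)+\tfrac52W,\tag{10}$$

$$\theta\le\tau p/\delta.\tag{11}$$

Together they give (8). Only (11) uses B2 and $W\ge\tau$.

*Proof of (9).* The lower bound holds because $p$ never decreases between resets.

Consider a success at a time $j\in\{t_0+1,\dots,t\}$. There is no reset at $j$, so $0<d(v(j),z(j))\le d(\tilde v,z(j))$. Thus the trial step has its full length $yp$, and

$$d(v(j),z(j))\le d(v(j-1),z(j))-yp .$$

At the same time $p$ increases by $yp$. At any other step, $p$ is unchanged and $d(v(j),z(j))\le d(v(j-1),z(j))$ by (6). Induction and the triangle inequality give $p+d(v(t),z(t))\le a+\Lambda(t)$, which is the upper bound.

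*Proof of (10).* Divide the steps after $t_0$ into *rounds*, each ending with a success or a timeout. During a round, $p$, $\theta$ and $s$ are constant. A completed round has length $w\le W$. Let $y$ be its final value of $w/s$, and let $\theta$ and $\theta^+$ be the values before and after its update. There are three cases.

- *Timeout.* The first timeout has $w=\theta^+-\theta+W/2$. Every later one has $w=\theta^+-\theta$.
- *Success with $\theta=0$.* Here $y=2w/W\le2$. By concavity, $\ln(1+y)\ge(y/2)\ln3\ge y/2$. Hence $w\le W\ln(1+y)$.
- *Success with $\theta>0$.* Here $\theta^+-\theta=y\theta$, so
$$w=y(\theta+W)\le\theta^+-\theta+W\ln(1+y)+\tfrac12Wy^2 .$$
Also $\theta^+\le\theta+W$, so $y\le W/\theta^+$. Therefore
$$y^2\le\frac{W}{\theta^+}\cdot\frac{\theta^+-\theta}{\theta}=W\Big(\frac1\theta-\frac1{\theta^+}\Big).$$

The variable $\theta$ never decreases, and its first positive value is $W/2$. Hence the terms $y^2$ of the third case add up to at most $2$. The factors $1+y$ of all successes multiply to $p/a$.

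It follows that the completed rounds last at most $\theta+W\ln(p/a)+W/2+W$ steps in total. An unfinished round adds at most $W-1$ steps. This proves (10).

*Proof of (11).* The inequality holds after a reset, and a success preserves it. It remains to consider timeouts.

Take a round with $p/s\le\delta/\tau$. The command in force at its start formed a pair in $P$ when it was applied, and it is held until the round ends. By B2, unless a success comes earlier, there is a step with $w\le\tau\le W$ at which every command of $R$ within distance $\delta$ is feasible. At that step the trial has length at most $wp/s\le\delta$, so the step is a success.

A timeout therefore implies $p/s>\delta/\tau$. The new value of $\theta$ is then $s<\tau p/\delta$, which proves (11).

For a constant target, $G(t)\le D$, so (8) shows that the target is reached within $\Phi(D)$ steps. Once $v(t-1)$ equals a constant target, so do $\tilde v$ and $v'$, and the command stays there.

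3) The integer $N(D)$ exists because $\Phi\ge1$ and $\rho\tau/\delta<1$. If $N\ge2$ and no reset occurs at $t_0+1,\dots,t_0+N-1$, then $G(t_0+N-1)\le D+\rho N$. By (8), $N\le N(D)$.

For $N=N(D)$ we have

$$\Big(1-\frac{\rho\tau}{\delta}\Big)N\le\frac\tau\delta(D+a)+W\ln\Big(1+\frac{D+\rho N}{a}\Big)+\frac52W .$$

This gives $N(D)=O(D)$. Substituting that estimate into the logarithm gives the stated bound.

Now restart the argument from a later time $t_1$ with $v(t_1)=z(t_1)$. Then $\Lambda(t)\le\rho(t-t_1)$, so the next coincidence comes within $N(0)$ steps. Until then, (9) gives $d(v(t),z(t))\le\Lambda(t)\le\rho N(0)$.

4) Suppose the conclusion fails. A constant target is never left once it is reached, so $v(t)\ne z(t)$ for all large $t$, and there is a last reset. After it, $p$ is bounded by (9), and so $\theta\to\infty$ by (10). Since successes leave $\theta/p$ unchanged, there are infinitely many timeouts.

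In case (i), $\theta\to\infty$ contradicts (11).

In case (ii), note that every applied command satisfies (6). For the trial command this follows from

$$d(\tilde v,z(t))+d(\tilde v,v(t-1))=d(v(t-1),z(t)).$$

As in [4], summing (6) gives $v(t)-v(t-1)\to0$. By A5 and the Lipschitz property, $x(t)-x_{v(t-1)}\to0$. By A3, for all large $t$, every command of $R$ within $\varepsilon/(2L)$ of $v(t-1)$ is feasible. Since $p/s\to0$, every sufficiently late round succeeds at its first step. This contradicts the existence of infinitely many timeouts. $\square$

With $P$ as in Remark 1 and $z(t)=r^*(t)$, statements 1 and 4(ii) give the conclusions of Theorem 1 without condition (5). The governor uses neither $x_v$ nor any margin. Projection onto a closed convex set is nonexpansive, so under B2 and $W\ge\tau$, statement 3 covers every reference with $\|r(t)-r(t-1)\|_Q\le\rho<\delta/\tau$.

**Remark 2:** If the solver does satisfy the hypothesis of Theorem 1, then $r^*$ need not be computed. Keep the original $P$, take $R=\mathbb R^m$ and $z(t)=r(t)$, and use any $W$ and no external resets. Then (6) is (4), and Theorem 1 holds for the paced CG as stated.

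To see this, let $r(t)$ be eventually constant. As in the proof of statement 4(ii), $v(t)-v(t-1)\to0$ and $x(t)-x_{v(t-1)}\to0$. Hence, for large $t$, the output of the solver passes step 3 and satisfies (5).

This output is applied infinitely often, because either $v(t)=r$ eventually or there are infinitely many timeouts. Since $v(t)$ is bounded and its increments vanish, (5) forces $v(t)=r^*$ at all sufficiently late such times. Every move strictly decreases $\|v-r\|_Q$, so the command cannot move between those times.

**Remark 3:** The projection may also be computed inexactly. Let $R$ be convex, let B2 hold with $W\ge\tau$, and use no external resets. Let $z(t)$ be the iterates, one per time step, of any method that stays in $R$ and converges to a fixed $r^*$.

If the method terminates finitely, then $v(t)=r^*$ in finite time by statement 4. In general $\Lambda(t)=o(t)$, so resets recur by (8), and their spacing is eventually bounded by statement 3. Then $\Lambda(t)$, counted from the latest reset, tends to zero, and (9) gives $v(t)\to r^*$.

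**Remark 4:** If B2 holds but no upper bound on $\tau$ is known, a constant target can still be reached in $\tau D/\delta+O(\ln^2D)$ steps as $D\to\infty$. The implied constant depends on $\delta$, $\tau$ and $a$. Run stages $j=0,1,\dots$, where stage $j$ starts with a reset, uses $W=2^j$ and lasts $2^{2^j}$ steps.

Suppose the target is not reached in the first $N\ge2$ steps. The values of $W$ used so far add up to at most $4\log_2N$. The stages with $2^j<\tau$ have bounded total length. Apply (8) to each of the other stages, and note that their gains add up to at most $D$. This gives $N\le\tau D/\delta+O(\ln N\ln D)$, and the claim follows.

## V. Lower Bounds on the Settling Time

Fix an integer $\tau\ge1$, and let $m=1$, $Q=1$ and $R=\mathbb R$. Consider the systems

$$x_1(t+1)=v(t),\qquad x_2(t+1)=(x_2(t)+1)\bmod\tau,\tag{12}$$

with $x_2\in\{0,\dots,\tau-1\}$, $x(0)=0$, $v(0)=0$ and

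$$\mathcal C=P=\{(x,v):v=x_1\}\cup\{(x,v):x_2=0,\ v\le h(x_1)\}.\tag{13}$$

Here $h:\mathbb R\to\mathbb R\cup\{\infty\}$ is any function with $\inf_\xi(h(\xi)-\xi)>0$. The command can change only at the times $\tau,2\tau,\dots$, which we call *open*.

The set $P$ is invariant. Assumption B1 holds, and B2 holds for every positive $\delta\le\inf_\xi(h(\xi)-\xi)$. For $\tau=1$ the state $x_2$ can be dropped, and the system is then linear and satisfies A1–A5.

A *single-test governor* is a deterministic rule that satisfies (2) for every such $h$ and has limited access to $P$. At most once at each time $t\ge1$, it may ask whether $(x(t),v)\in P$ for a $v$ of its choice. It may know all the other data and use unlimited computation. The paced CG without a solver is a single-test governor.

**Theorem 3.** *Let $D>0$ and $a>0$, and consider the systems (12), (13).*

1. *For any $\delta>0$ and $h(\xi)=\xi+\delta$, no command sequence satisfying (2) reaches $D$ before time $\tau D/\delta$. No such sequence ever meets the target $D+\rho t$ if $\rho\ge\delta/\tau$.*

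2. *For every single-test governor there are $h$ and $\delta>0$ such that B2 holds with $(\delta,\tau)$ and $v(t)<D$ for all*
$$t<\frac\tau\delta(D+a)+\tau\ln\Big(1+\frac Da\Big)-\frac\tau2 .\tag{14}$$

*Proof.*

1) The constraints give $v(t)\le\delta\lfloor t/\tau\rfloor$.

2) We construct $h$ while answering the governor's questions. Put $\ell=\ln(1+D/a)$. Choose $\lambda\in(0,1)$ with $(1-\lambda)\ell<1/2$, and an integer $K\ge\ell/(1-\lambda)$.

Start with $h\equiv\infty$ and auxiliary variables $(p,\theta)=(a,0)$. At times that are not open, the answer does not depend on $h$. At an open time, let $\kappa=\lambda$ if fewer than $K$ cuts, as defined below, have been made, and let $\kappa=0$ otherwise. Put

$$y=\frac1{\theta+\kappa},\qquad b=(1+y)p-a,$$

and take one of two actions.

- *Cut.* If the governor tests a command $v>b$, answer no. Replace $h(x_1)$ by $\min\{h(x_1),b\}$ and $\theta$ by $\theta+\kappa$.
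- *Pass.* Otherwise, answer the test, if there is one, according to the current $h$. Multiply both $p$ and $\theta$ by $1+y$.

The number $y$ is well defined because $\theta>0$ after the first cut. The construction stops, and $h$ is frozen, as soon as $p\ge D+a$.

We claim that the current $h$ always agrees with all past answers, and that every command applied or declared feasible so far is at most $p-a$. A cut preserves the earlier positive answers because $b>p-a$. It preserves the negative ones because $h$ only decreases. In a pass, the tested command is at most $b$, which is the new value of $p-a$.

Suppose the governor then applied some $v(t)>p-a$. Since $x_1\le p-a$, we could cap $h(x_1)$ at a number strictly between $p-a$ and $v(t)$. The resulting system would give the same answers and would have (2) violated, which is excluded. This proves the claim.

At a cut,

$$b-x_1\ge yp=\frac p{\theta+\kappa},$$

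and the right side is the value of $p/\theta$ just after the cut. The ratio $p/\theta$ never increases, and it changes only at the first $K$ cuts. If there is at least one cut, let $\delta>0$ be its final value. The final $h$, taken as a pointwise limit if the construction does not stop, agrees with all answers and satisfies $h(\xi)-\xi\ge\delta$.

If the construction does not stop, there must be a cut, since otherwise $p$ would grow geometrically. In this case $v(t)\le p-a<D$ for all $t$, and we are done.

Suppose it stops at the $N$th open time, so that $v(t)<D$ for $t<\tau N$. A pass increases $\theta$ by $y\theta=1-\kappa y$, and a cut increases it by $\kappa$. Hence

$$N=\theta+\sum_{\text{passes}}\kappa y+\sum_{\text{cuts}}(1-\kappa).$$

If there were fewer than $K$ cuts, the first sum is at least $\lambda\sum\ln(1+y)=\lambda\ln(p/a)\ge\lambda\ell$. Otherwise the second sum is at least $K(1-\lambda)\ge\ell$. In both cases,

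$$N>\theta+\ell-\tfrac12 .$$

If there was a cut, then $\theta=p/\delta\ge(D+a)/\delta$, and (14) follows. If there was none, then $\theta=0$ and $h\equiv\infty$, so B2 holds for every $\delta$. The strict inequality then gives (14) for $\delta$ large enough. $\square$

For $W=\tau$, the upper bound $\Phi(D)$ and the right side of (14) differ by exactly $3\tau$, for every $D$ and $a$. The value of $\delta$ in statement 2 depends on the governor. Thus the statement rules out an improvement valid for all $\delta$ at once, and does not apply to a governor designed for one known $\delta$.

## VI. Linear System Example

We now compare the conventional, modified and paced CGs on a system whose responses can be computed by hand. Let $Q=I$ and

$$x_1(t+1)=v_1(t),\qquad x_2(t+1)=v_2(t),\qquad x_3(t+1)=v_2(t)-x_2(t).$$

Write $\alpha=v_1-x_1$ and $\beta=v_2-x_2$ for the increments of the command. For $D\ge6$, put $\mu=2/D\le1/3$ and impose

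$$\alpha+(x_3+\mu\beta)\le1,\qquad \alpha-2(x_3+\mu\beta)\le2.\tag{15}$$

With the command held, the state is $(v_1,v_2,\beta)$ after one step and $x_v=(v_1,v_2,0)$ thereafter. Hence $O_\infty$ is given by (15) together with $|\beta|\le1$.

Take $P=O_\infty$. Then A1–A5 hold with $R_P=\mathbb R^2$, $L=1$ and $\varepsilon=1/2$. The exact solver satisfies the hypothesis of Theorem 1 with $\varepsilon'=\delta'=1/4$. Assumptions B1 and B2 hold with $R=\mathbb R^2$, $\tau=2$ and $\delta=0.9$. None of these constants depends on $D$.

**Theorem 4.** *In this system let $x(0)=0$, $v(0)=0$ and $r(t)=(D+\rho t,0)$ for $t\ge1$. Let $v(t)$ be generated by the conventional CG, or by the modified CG with an exact solver. Then $\|r(t)-v(t)\|\ge D/2$ in each of two cases:*

1. *$\rho=0$ and $1\le t\le D(D-2)/8$;*
2. *$\rho\ge4/D$ and $t\ge1$.*

*Proof.* Since $P$ is invariant and has convex sections, the minimizer of (3) always passes (4). The two governors therefore coincide.

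Consider the command sequence with increments

$$(\alpha,\beta)=\begin{cases}(1+\mu,-1),&t=1,\\(2\mu,1),&t\text{ even},\\(\mu,-1),&t\ge3\text{ odd}.\end{cases}$$

In these three cases $x_3(t)$ equals $0$, $-1$ and $1$, respectively. Put $e=D+\rho t-v_1(t)$. Since $v_1(t)\le1+4t/D$, we have $e\ge D/2=1/\mu$ in both cases of the theorem. It suffices to show that, as long as $e\ge1/\mu$, each listed increment solves (3).

For odd $t$, the first constraint in (15) and the constraint $\beta\ge-1$ are active. The left side of the second constraint is $1+3\mu$ or $3\mu-2$, so the command is feasible. Since $v_2(t)=-1$,

$$r(t)-v(t)=(e,1)=e\,(1,\mu)+(\mu e-1)(0,-1).$$

For even $t$, the second constraint in (15) and the constraint $\beta\le1$ are active. The left side of the first constraint is $3\mu-1$, so the command is feasible. Since $v_2(t)=0$,

$$r(t)-v(t)=(e,0)=e\,(1,-2\mu)+2\mu e\,(0,1).$$

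In each case $r(t)-v(t)$ is a nonnegative combination of the outward normals of the active constraints. Hence $v(t)$ is the unique minimizer of (3). $\square$

The fallback step in Algorithm 1 of [4] does not change this response. It is used only when the accepted step is shorter than a radius within which all moves are feasible. That radius is at most $1$, whereas every step above is longer than $1$.

By Theorem 2, the paced CG with $z(t)=r(t)$, $W=2$ and $a=1$ settles within $\frac{20}9(D+1)+2\ln(1+D)+5$ steps when $\rho=0$. For $D=1000$ the guarantees are as follows.

| Governor | Settling time for $\rho=0$ | Ramp reference |
|---|---|---|
| Conventional CG, or modified CG with exact solver | more than 124,750 steps | never reached if $\rho\ge0.004$ |
| Paced CG with any solver, or none | at most 2,243 steps | reached if $0\le\rho<0.45$ |

## VII. Concluding Remarks

One additional feasibility test per time step and three stored scalars remove the progress condition on the solver of an inexact CG, provided that an admissible target is supplied. For returnable safe sets and $W\ge\tau$, they also give a settling time linear in the distance to the target, with the best possible worst-case leading coefficient. For $W=\tau$, the bound is within $3\tau$ steps of what any deterministic single-test governor can guarantee for all margins. The existing CGs can need quadratic time, even with exact optimization.

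These are worst-case statements. For $W>1$ the paced CG may postpone steps that the modified CG would accept, so it need not be faster on every system. Like the modified CG, it relies on a held command remaining safe, and it does not address impulsive disturbances.
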